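\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Hypergraph Modeling via Product Similarities:\\
Hidden Kernels, Sums of Squares, and Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which multi-way similarities model data as the same hypergraph as a kernel does.
The biclique kernel of Saito is an inner product between the two halves of a hyperedge.
However, a hypergraph cut sees a similarity only after symmetrization, so a similarity that is not a kernel may still hide one.
In this paper, we consider similarities that factor over the coordinates of the data, as Gaussians do.
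We show that such a similarity gives the hypergraph of a kernel in every dimension if and only if it is itself a kernel after its arguments are reordered.
In particular, all Kronecker powers of a real symmetric tensor of even order are sums of squares if and only if its square flattening is semi-definite.
For Gaussian similarities we obtain an explicit criterion, which is NP-complete to check.
In a fixed dimension, hidden kernels do exist.
A generic degree-preserving perturbation of size $\varepsilon$ of the Gaussian product biclique of order at least six hides a kernel up to dimension $c/\varepsilon$, and is not even semi-definite beyond dimension $C/\varepsilon$.
\end{abstract}

\section{Introduction}
To cluster real-valued data by a graph cut, one first turns the data into edge weights.
Kernels are the usual choice, since the cut then has a meaning in a feature space~\cite{dhillon}.
Hypergraph cuts~\cite{zhou} call for a similarity among $m$ points instead of two.
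For even $m=2r$, Saito~\cite{saito} proposed the \textit{biclique kernel}
\begin{align}
\label{eq:biclique}
\sum_{\gamma,\nu=1}^{r}\kappa_0(x_\gamma,t_\nu),
\end{align}
where $\kappa_0$ is a standard kernel.
This is an inner product between the multiplets $(x_1,\dots,x_r)$ and $(t_1,\dots,t_r)$.
Thm.~1 of~\cite{saito} ties that structure to the semi-definiteness of the gram tensor, and the appendix of~\cite{saito} discusses how the structure is lost when the similarity is made symmetric.

The cut, however, does not know which points of a hyperedge form a half.
Two similarities with the same symmetrization give the same cuts, and for $m\ge4$ the symmetrization of a kernel need not be a kernel.
This suggests reading the discussion of~\cite{saito} backwards.
\begin{center}
\textit{Which multi-way similarities give the same hypergraph as some kernel on multiplets?}
\end{center}
We call them \textit{kernelizable}.
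A kernel with its arguments reordered is an obvious example, and we say that any other example \textit{hides} a kernel.

This paper studies the question for similarities that are products over the $d$ coordinates of the data.
The main example comes from multiplying Gaussian kernels, with a bandwidth for each pair of arguments, instead of adding them as in Eq.~\eqref{eq:biclique}.
For $m=2$ the Gaussian is a kernel whatever $d$ is.
For larger $m$ the dimension decides the answer.
No kernel can stay hidden in all dimensions, but a kernel can stay hidden up to any prescribed dimension.

We make four contributions.
i) We characterize the product similarities that are kernelizable in every dimension, for any even order and any data space (Thm.~\ref{thm:kernel}).
ii) We show that semi-definiteness in every dimension already forces a symmetry exchanging two halves of the arguments (Thm.~\ref{thm:sd}).
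iii) For Gaussians we make the criterion explicit and show that it is NP-complete. For unweighted patterns it says that the two halves are joined by disjoint bicliques (Cor.~\ref{cor:gauss} and Prop.~\ref{prop:np}).
iv) We construct hidden Gaussian kernels, and determine up to a constant factor the dimension at which they disappear (Thm.~\ref{thm:dim}).

\textit{The Appendix contains the complete proofs.}

\section{Related Work}
This section places our results among earlier work on multi-way similarities and on positivity under tensor powers.
Multi-way similarities for clustering appear in~\cite{govindu,ghosh}.
Our starting point is~\cite{saito}, which treats similarities of the form Eq.~\eqref{eq:biclique} using the tensor semi-definiteness of~\cite{qi}.
A different notion, in which all but two arguments are fixed, is studied in~\cite{bilyk}.
To our knowledge, the question above has not been considered before.

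The closest result comes from quantum information theory.
M\"uller-Hermes~\cite{mh} proved that a linear map between matrix algebras, all of whose tensor powers are decomposable, is completely positive or completely copositive.
In our terms this is a Hermitian statement of order four, in which the arguments come in two prescribed conjugate pairs.
Its proof uses a reduction to Werner states, which is a two-party technique.
Thm.~\ref{thm:kernel} holds for every even order and assumes no pairing and no symmetry.
We first have to produce the pairing, and we then treat any number of pairs by a martingale argument.
The corresponding question for positive maps was raised in~\cite{mrw} and is, as far as we know, open; see~\cite{das} for its recent status.

That a reflection with a semi-definite coupling matrix gives positivity is the classical criterion of~\cite{fils}.
This is the easy direction of Cor.~\ref{cor:gauss}.
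A converse in a similar spirit is the positive graph conjecture~\cite{positive}; see also~\cite{clv,garbe}.
There the graph is fixed and the pairwise weights range over all symmetric functions, whereas we fix the similarity and vary the data.
Using tensor powers to make one term dominate is a standard device in that area.
In particular, the case distinction in our Lemma~\ref{lem:pair} is modeled on the relation between norms and H\"older inequalities in~\cite{hatami}.
The proof of Thm.~\ref{thm:dim} uses the Gaussian integrals of~\cite{bargmann} and the identity of Hurwitz~\cite{hurwitz}.

\section{Similarities, Tensors and Uniform Hypergraphs}
This section fixes the notation and restates the question in terms of polynomials.
Throughout, $m=2r$ and $[r]=\{1,\dots,r\}$.
A \textit{similarity} on a set $X$ is any function $\kappa:X^m\to\R$.
Its values on a finite data set form the \textit{gram tensor}, which we regard as the adjacency tensor of an $m$-uniform hypergraph with self-loops.
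A \textit{reordering} of $\kappa$ is obtained by permuting its arguments, and $\Sym\kappa$ is the average of the $m!$ reorderings.
The cut of~\cite{zhou} is
\[
\mathrm{Cut}(V_1,V_2)=\frac1m\sum_{e}\kappa(e)\,|e\cap V_1|\,|e\cap V_2|,
\]
where $e$ runs over the $m$-tuples of data points.
It depends only on $\Sym\kappa$, as does every cut that ignores the order within an edge.

For finitely supported $v_1,\dots,v_m:X\to\C$, we write
\[
\kappa[v_1,\dots,v_m]:=\sum_{x\in X^m}\kappa(x)\,v_1(x_1)\cdots v_m(x_m),\qquad p_\kappa(v):=\kappa[v,\dots,v].
\]
The polynomial $p_\kappa$ and the function $\Sym\kappa$ determine each other.
Following~\cite{qi,saito}, $\kappa$ is \textit{semi-definite} if $p_\kappa(v)\ge0$ for all real $v$.
For matrices, semi-definite means symmetric and positive semi-definite.

A \textit{kernel on multiplets} is a similarity $P(x;t)=\langle\Phi(x),\Phi(t)\rangle$, where $x,t\in X^r$ and $\Phi$ takes values in a real Hilbert space.
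We call $\kappa$ \textit{kernelizable} if $\Sym\kappa=\Sym P$ for such a $P$.
Averaging $\Phi$ over the permutations of its arguments does not change $\Sym P$.
Hence $P$ can be taken \textit{half-symmetric} in the sense of~\cite{saito}, i.e., invariant under permutations within each half and under the exchange of the halves.
For a kernelizable similarity, the total weight inside a cluster $V_1$ is the squared norm $\|\sum_{x\in V_1^r}\Phi(x)\|^2$.

\begin{lemma}
\label{lem:sos}
A similarity $\kappa$ is kernelizable if and only if, for every finite $Y\subset X$, the restriction of $p_\kappa$ to $\R^Y$ is a sum of squares of polynomials.
\end{lemma}
Thus a kernelizable similarity is semi-definite.
By Hilbert's theorem~\cite{hilbert}, the converse fails in general for $m\ge4$.

\section{Product Similarities and Kernels}
This section gives our answer for data with arbitrarily many coordinates.
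For a similarity $\kappa$ on $X$, the \textit{product similarity} on $X^d$ is
\[
\kappa^{\otimes d}(x_1,\dots,x_m):=\prod_{l=1}^d\kappa(x_{1l},\dots,x_{ml}).
\]
Any product of pairwise Gaussian kernels on $\R^d$ has this form, and so does any product of pairwise heat kernels on a power $\mathcal M^d$ of a manifold.
The product is taken before symmetrizing, so $\Sym\kappa$ does not determine $\Sym\kappa^{\otimes d}$.

\subsection{Kernelizability in Every Dimension}
\begin{theorem}
\label{thm:kernel}
Let $\kappa$ be a similarity of even order on any set $X$.
Then $\kappa^{\otimes d}$ is kernelizable for every $d\ge1$ if and only if some reordering of $\kappa$ is a kernel on multiplets.
\end{theorem}
The hypothesis allows an unrelated feature map for each $d$, and none of these maps has to factor over the coordinates.
The conclusion gives one split of the arguments and one feature map, whose tensor powers work for all $d$.

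For a symmetric tensor all reorderings agree, and Lemma~\ref{lem:sos} gives the following.
\begin{corollary}
\label{cor:sym}
Let $\mathcal A$ be a real symmetric tensor of order $2r$ and size $n$.
The forms of all Kronecker powers of $\mathcal A$ are sums of squares if and only if the $n^r\times n^r$ flattening of $\mathcal A$ is semi-definite.
\end{corollary}
The symmetric tensors with a semi-definite flattening form the dual of the cone of sums of squares~\cite{reznick}.
Cor.~\ref{cor:sym} identifies this dual as the largest family of sums of squares that is closed under Kronecker products.

\subsection{Semi-definiteness in Every Dimension}
In~\cite{saito}, the symmetry between the two halves is a condition stated alongside semi-definiteness.
For product similarities it is a consequence of semi-definiteness.
\begin{theorem}
\label{thm:sd}
The similarity $\kappa^{\otimes d}$ is semi-definite for every $d\ge1$ if and only if some reordering $\lambda$ of $\kappa$ satisfies
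\begin{align}
\label{eq:block}
\lambda^{\otimes d}[z_1,\dots,z_r;\bar z_1,\dots,\bar z_r]\in[0,\infty)
\end{align}
for every $d$ and all finitely supported $z_1,\dots,z_r:X^d\to\C$.
Such a $\lambda$ satisfies $\lambda(x;t)=\lambda(t;x)$ for all $x,t\in X^r$.
\end{theorem}
Thus positivity in one real vector upgrades to positivity in $r$ independent complex vectors.
This upgrade is also the first half of the proof of Thm.~\ref{thm:kernel}.

\section{Gaussian Similarities and Bicliques}
This section applies the two theorems to Gaussians, and then turns to a fixed dimension.
Let $w$ be a symmetric $m\times m$ matrix with non-negative entries and zero diagonal, seen as a weighted graph on the arguments.
For $x_1,\dots,x_m\in\R^d$, we define
\[
G_w(x_1,\dots,x_m):=\exp\Bigl(-\frac12\sum_{a<b}w_{ab}\|x_a-x_b\|^2\Bigr).
\]
Let $d_{\rm ker}(w)$ be the supremum of the dimensions $d\ge0$ in which $G_w$ is kernelizable, and define $d_{\rm sd}(w)$ in the same way for semi-definiteness.
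Both properties pass to lower dimensions, and $d_{\rm ker}(w)\le d_{\rm sd}(w)$.
For an $r\times r$ matrix $W$, the \textit{weighted biclique} is
\[
b(W):=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.
\]
If $J$ is the all-ones matrix, then $G_{b(J)}$ is the product version of Eq.~\eqref{eq:biclique}.

\subsection{Gaussian Similarities in Every Dimension}
\begin{corollary}
\label{cor:gauss}
We have $d_{\rm ker}(w)=\infty$ if and only if the arguments can be reordered so that
\begin{align}
\label{eq:AB}
w=\begin{pmatrix}A&B\\B&A\end{pmatrix}
\end{align}
with $B$ semi-definite.
For $w$ with entries in $\{0,1\}$, this means that the graph consists of two copies of a graph, together with the complete bipartite graphs between the two copies of $U_j$, for some disjoint vertex sets $U_1,\dots,U_k$, $k\ge0$.
\end{corollary}
So bicliques, which are a design choice in~\cite{saito}, are the only way to join the halves in the unweighted case.
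Finding the halves is hard when $m$ is part of the input.
\begin{proposition}
\label{prop:np}
Deciding whether $d_{\rm ker}(w)=\infty$ for an integer matrix $w$ is NP-complete, even for weighted bicliques.
\end{proposition}

For semi-definiteness we obtain an averaged form of the same condition.
Given Eq.~\eqref{eq:AB} and $S\subset[r]$, exchange the arguments $\gamma$ and $r+\gamma$ for all $\gamma\in S$.
The result again has the form Eq.~\eqref{eq:AB}.
Its off-diagonal block $B^S$ has entry $A_{\gamma\nu}$ if exactly one of $\gamma,\nu$ is in $S$, and $B_{\gamma\nu}$ otherwise.
\begin{proposition}
\label{prop:frac}
If $d_{\rm sd}(w)=\infty$, then $w$ can be reordered as in Eq.~\eqref{eq:AB} so that some convex combination of the matrices $B^S$ is semi-definite.
If moreover $m\le4$ or the graph of $w$ has no $4$-cycle, then $d_{\rm ker}(w)=\infty$.
\end{proposition}

\subsection{Hidden Kernels and Critical Dimension}
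Cor.~\ref{cor:gauss} requires exact equalities among the bandwidths.
In a fixed dimension, much less is needed.
We write $\|E\|_*$ for the sum of the singular values of $E$, and $\mathfrak S_r$ for the permutations of $[r]$.
\begin{theorem}
\label{thm:dim}
Let $E$ be a real $r\times r$ matrix whose row and column sums vanish.
\begin{enumerate}
\item[i)] If $J+E$ has non-negative entries and $\|E\|_*\le r/(6d)$, then $G_{b(J+E)}$ is kernelizable on $\R^d$.
\item[ii)] Let $r\ge3$, and suppose that the numbers $e_\sigma:=\sum_\gamma E_{\gamma\sigma(\gamma)}$, $\sigma\in\mathfrak S_r$, are distinct.
Then there is $C_E<\infty$ such that, for all sufficiently small $\varepsilon>0$, the weights $w=b(J+\varepsilon E)$ satisfy
\[
\Bigl\lfloor\frac{r}{6\varepsilon\|E\|_*}\Bigr\rfloor\le d_{\rm ker}(w)\le d_{\rm sd}(w)\le\frac{C_E}{\varepsilon}.
\]
\end{enumerate}
\end{theorem}
The condition in ii) excludes only finitely many hyperplanes.
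Indeed, $e_\sigma-e_{\sigma'}$ is the inner product of $E$ with a difference of permutation matrices, which itself has zero row and column sums.
The restriction $r\ge3$ is necessary.
For $r=2$, the matrix $J+E$ is semi-definite after possibly exchanging its columns, so Cor.~\ref{cor:gauss} applies.

For an example with $m=6$, take $E=(-1,0,1)^\top(-4,-1,5)$.
The numbers $e_\sigma$ are $\pm3,\pm6,\pm9$, and $\|E\|_*=\sqrt{84}$.
For small $\varepsilon$, the similarity is kernelizable in every dimension $d\le1/(19\varepsilon)$, although no reordering of it is a kernel.
In dimension $O(1/\varepsilon)$ it has an indefinite gram tensor.

\section{Conclusion}
We have shown that a product similarity gives the hypergraph of a kernel in every dimension only when it is a reordered kernel.
For weighted Gaussian bicliques of order at least six, hidden kernels exist in each fixed dimension.
Near the uniform biclique, their critical dimension is generically inversely proportional to the size of the perturbation.

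Our characterization concerns kernelizability.
We have not decided whether semi-definiteness in every dimension implies it, except in the Gaussian cases of Prop.~\ref{prop:frac}.
Thm.~\ref{thm:sd} reduces this to a multi-party version of the problem of~\cite{mrw}.
Another limitation is that our constant $C_E$ is not explicit.

\begin{thebibliography}{99}
\small
\bibitem{achlioptas} D. Achlioptas. The complexity of $G$-free colourability. \textit{Discrete Math.} 165/166, 1997.
\bibitem{positive} O. Antol\'in Camarena, E. Cs\'oka, T. Hubai, G. Lippner, and L. Lov\'asz. Positive graphs. \textit{European J. Combin.} 52, 2016.
\bibitem{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \textit{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{bilyk} D. Bilyk, D. Ferizovi\'c, A. Glazyrin, R. Matzke, J. Park, and O. Vlasiuk. Potential theory with multivariate kernels. \textit{Math. Z.} 301, 2022.
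\bibitem{clv} D. Conlon, J. Lee, and L. Versteegen. Around the positive graph conjecture. arXiv:2404.17467, 2024.
\bibitem{das} S. Das, S. B\"auml, and K. Horodecki. The composition of any two PPT channels is key breaking. arXiv:2612.02372, 2026.
\bibitem{dhillon} I. Dhillon, Y. Guan, and B. Kulis. Kernel $k$-means, spectral clustering and normalized cuts. \textit{KDD}, 2004.
\bibitem{fils} J. Fr\"ohlich, R. Israel, E. Lieb, and B. Simon. Phase transitions and reflection positivity I. \textit{Comm. Math. Phys.} 62, 1978.
\bibitem{garbe} F. Garbe and F. Wei. A characterization for spectral and trace positivity of matrix words. arXiv:2605.02314, 2026.
\bibitem{ghosh} D. Ghoshdastidar, A. Dukkipati, A. Adsul, and A. Vijayan. Spectral clustering with Jensen-type kernels and their multi-point extensions. \textit{CVPR}, 2014.
\bibitem{govindu} V. Govindu. A tensor decomposition for geometric grouping and segmentation. \textit{CVPR}, 2005.
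\bibitem{hatami} H. Hatami. Graph norms and Sidorenko's conjecture. \textit{Israel J. Math.} 175, 2010.
\bibitem{hilbert} D. Hilbert. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \textit{Math. Ann.} 32, 1888.
\bibitem{hurwitz} A. Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \textit{J. Reine Angew. Math.} 108, 1891.
\bibitem{mh} A. M\"uller-Hermes. Decomposability of linear maps under tensor powers. \textit{J. Math. Phys.} 59, 2018. arXiv:1805.11570.
\bibitem{mrw} A. M\"uller-Hermes, D. Reeb, and M. Wolf. Positivity of linear maps under tensor powers. \textit{J. Math. Phys.} 57, 2016.
\bibitem{qi} L. Qi. Eigenvalues of a real supersymmetric tensor. \textit{J. Symbolic Comput.} 40, 2005.
\bibitem{reznick} B. Reznick. Sums of even powers of real linear forms. \textit{Mem. Amer. Math. Soc.} 96, 1992.
\bibitem{saito} S. Saito. Hypergraph modeling via spectral embedding connection: hypergraph cut, weighted kernel $k$-means, and heat kernel. \textit{AAAI}, 2022. Extended version, arXiv:2203.09888.
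\bibitem{zhou} D. Zhou, J. Huang, and B. Sch\"olkopf. Learning with hypergraphs: clustering, classification, and embedding. \textit{NIPS}, 2006.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sos}}
If $\Sym\kappa=\Sym P$, then $p_\kappa(v)=\|\sum_{x\in Y^r}\Phi(x)v(x_1)\cdots v(x_r)\|^2$, which is a sum of squares.

Conversely, for finite $Y$ let $\mathcal P_Y$ be the set of half-symmetric kernels $P$ on $Y^r$ with $p_P=p_\kappa$ on $\R^Y$.
Writing each squared form as a symmetric tensor of order $r$ shows that $\mathcal P_Y$ is non-empty.
It is clearly closed.
If a half-symmetric kernel has $p_P=0$, then as a matrix it annihilates every $v^{\otimes r}$, hence all symmetric tensors, and so it is zero.
Therefore the integral of $p_P$ over the unit sphere is a linear functional that is strictly positive on the non-zero elements of the closed cone of half-symmetric kernels.
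This functional is constant on $\mathcal P_Y$, so $\mathcal P_Y$ is compact.

Restriction maps $\mathcal P_{Y'}$ to $\mathcal P_Y$ when $Y\subset Y'$.
The inverse limit of these non-empty compact sets is non-empty, and any of its elements is the required kernel on $X^r$. \qed

\section{Pairing the Arguments}
This section proves the step shared by Thm.~\ref{thm:kernel} and Thm.~\ref{thm:sd}.
For a complex number, $a\ge0$ means $a\in[0,\infty)$.
We begin with a variant of Pringsheim's observation that a non-negative power sum has a positive dominant root.

\begin{lemma}
\label{lem:select}
Let $\mathcal S\subset\C^n$ be closed under coordinatewise multiplication, and suppose that $\sum_ja_j\ge0$ for all $a\in\mathcal S$.
Then for every $b\in\mathcal S$ there is an index $j$ such that $b_j=\max_l|b_l|$ and $a_j\ge0$ for all $a\in\mathcal S$.
\end{lemma}
\begin{proof}
Call a non-empty $I\subset[n]$ \textit{admissible} if $\sum_{j\in I}a_j\ge0$ for all $a\in\mathcal S$.
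For admissible $I$ and $c\in\mathcal S$, put $\rho=\max_{j\in I}|c_j|$ and $I_c=\{j\in I:c_j=\rho\}$.
We claim that $I_c$ is admissible.
This is clear if $\rho=0$.
Otherwise let $s_k=\sum_{j\in I}(c_j/\rho)^k$, so that $0\le s_k\le|I|$ for $k\ge1$.
The Ces\`aro means of $s_k$ tend to $|I_c|$.
Those of $s_k^2=|s_k|^2$ tend to the number of pairs $j,l\in I$ with $c_j\bar c_l=\rho^2$, which is at least one.
Since $s_k^2\le|I|s_k$, the set $I_c$ is non-empty.
For $a\in\mathcal S$, the non-negative numbers $\sum_{j\in I}(c_j/\rho)^ka_j$ have Ces\`aro limit $\sum_{j\in I_c}a_j$.
This proves the claim.

Now take a minimal admissible subset $I$ of $[n]_b$.
For every $a\in\mathcal S$, minimality gives $I_a=I$, so $a_j\ge0$ for all $j\in I$.
\end{proof}

Let $\mathcal C$ denote either the non-negative real forms of degree $m$, or those that are sums of squares.
In each fixed number of variables, both are closed convex cones~\cite{reznick}.
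Both are preserved by linear substitutions.

\begin{lemma}
\label{lem:pair}
Let $X$ be finite and $\kappa\ne0$, and suppose that $p_{\kappa^{\otimes d}}\in\mathcal C$ for every $d$.
Then some reordering $\lambda$ of $\kappa$ satisfies
\begin{align}
\label{eq:paired}
\lambda^{\otimes d}[v_1,\dots,v_r;v_1,\dots,v_r]\in\mathcal C\quad\text{for every }d,
\end{align}
as a form in the entries of the real vectors $v_1,\dots,v_r$.
\end{lemma}
\begin{proof}
Given a partition $\Pi$ of $[m]$, we assign a variable vector in $\R^{X^d}$ to each block, and put it in the arguments of $\kappa^{\otimes d}$ belonging to that block.
Call $\Pi$ \textit{good} if the resulting form is in $\mathcal C$ for every $d$.
The partition with one block is good.

Every block of a good partition has even size.
Otherwise, changing the sign of its vector shows that the form vanishes for every $d$, and making all the vectors equal gives $\Sym\kappa^{\otimes2}=0$.
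But the value of $\Sym\kappa^{\otimes2}$ at $((x_1,x_1),\dots,(x_m,x_m))$ is a mean of squares, one of which is $\kappa(x)^2$.
It therefore suffices to show that a good $\Pi$ with a block $R$ of size at least four has a good proper refinement.

\medskip\noindent\textit{Tests.}
Let $\mathcal I=\{+,-\}\cup(\Pi\setminus\{R\})$, and take a variable vector $v_j$ for each $j\in\mathcal I$.
For $s\in\{+,-\}^R$, let $q_s^d$ be the form obtained from $\kappa^{\otimes d}$ by putting $v_{s(a)}$ in the argument $a\in R$, and $v_{R'}$ in the arguments of each other block $R'$.
We seek a non-constant $s$ with $q_s^d\in\mathcal C$ for all $d$.

A \textit{test} $T$ consists of integers $d,N\ge1$, linear maps $u_j:\R^N\to\R^{X^d}$ for $j\in\mathcal I$, and a linear functional $\Lambda$ on the forms of degree $m$ in $y\in\R^N$ that is non-negative on $\mathcal C$.
Put
\[
\chi_s(T):=\Lambda\bigl[q_s^d\bigl((u_jy)_{j\in\mathcal I}\bigr)\bigr].
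\]
By the separation theorem for closed convex cones, a fixed linear combination of the $q_s^d$ lies in $\mathcal C$ for all $d$ if and only if the same combination of the $\chi_s$ is non-negative on all tests.

Two tests $T,T'$ have a product.
Its integers are $d+d'$ and $NN'$, its maps are $u_j\otimes u_j'$, and its functional is $f\mapsto\Lambda'\Lambda[f(y\otimes y')]$.
We check that this functional is non-negative on $\mathcal C$.
For the cone of non-negative forms, $\Lambda[f(y\otimes y')]$ is a non-negative form in $y'$, which suffices.
For sums of squares, the matrices $M=(\Lambda[y^{\alpha+\beta}])_{|\alpha|=|\beta|=r}$ and $M'$, defined likewise, are semi-definite.
The value of the functional on $g^2$ is the quadratic form of $M\otimes M'$ at the coefficient vector of $g(y\otimes y')$, so it is non-negative.

By the definition of $\kappa^{\otimes d}$, each $\chi_s$ is multiplicative under this product.
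Hence the vectors $(\chi_s(T))_s$ form a set closed under coordinatewise multiplication.
Their coordinate sums are non-negative, because $\sum_sq_s^d$ is the form of $\Pi$ with $v_++v_-$ in the block $R$.
We write $\chi_+$ and $\chi_-$ for the coordinates of the two constant $s$.

\medskip\noindent\textit{Case 1: some test has $\max_s|\chi_s|>\max(\chi_+,\chi_-)$.}
Apply Lemma~\ref{lem:select} with $b$ given by this test.
The index $s$ that it provides is non-constant, and $\chi_s\ge0$ on all tests, as required.

\medskip\noindent\textit{Case 2: every test has $\chi_s\le\max(\chi_+,\chi_-)$ for all $s$.}
Fix $d$.
Let $p(v)$ be the form of $\Pi$, where $v$ is the vector of $R$ and the other vectors are suppressed.
Let $H(v,h)$ be the sum of $q_s^d$ over the $s$ with exactly two minus signs, evaluated at $v_+=v$ and $v_-=h$.
Then
\[
\tfrac12\bigl(p(v+\delta h)+p(v-\delta h)\bigr)=p(v)+\delta^2H(v,h)+O(\delta^4).
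\]
Let $y$ consist of $v$, $h$ and the other vectors, and let $\Lambda$ be any functional on forms in $y$ that is non-negative on $\mathcal C$.
Consider the test with $u_\pm y=v\pm\delta h$, with $u_{R'}y=v_{R'}$ for the other blocks, and with the functional $f\mapsto\frac12\Lambda[f(v,h)+f(v,-h)]$.
For this test,
\[
\chi_+=\chi_-=\Lambda[p]+\delta^2\Lambda[H]+O(\delta^4).
\]
By multilinearity, the mean of $\chi_s$ over all $s$ is $\Lambda[p]$.
The hypothesis of Case~2 gives $\Lambda[p]\le\chi_+$, and letting $\delta\to0$ gives $\Lambda[H]\ge0$.
Thus $H\in\mathcal C$ for every $d$.

We can now apply Lemma~\ref{lem:select} to the coordinates $s$ with exactly two minus signs.
One of them is non-negative on all tests, and it is non-constant since $|R|\ge4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sd}}
\label{app:sd}
Eq.~\eqref{eq:block} gives semi-definiteness when all $z_\gamma$ are equal and real.
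For the converse we may assume that $X$ is finite and $\kappa\neq0$.
Indeed, if each reordering violates Eq.~\eqref{eq:block} on some finite subset of $X$, then all of them violate it on the union of these subsets.

Let $\lambda$ be any reordering that satisfies Eq.~\eqref{eq:paired} for the non-negative forms; one exists by Lemma~\ref{lem:pair}.
For $S\subset[r]$, let $\lambda^S$ be obtained from $\lambda$ by exchanging the arguments $\gamma$ and $r+\gamma$ for $\gamma\in S$.
For $z=(z_1,\dots,z_r)$, let $z^S$ be obtained by conjugating $z_\gamma$ for $\gamma\in S$.
Put
\[
\beta_S(z):=(\lambda^S)^{\otimes d}[z;\bar z]=\beta_\varnothing(z^S).
\]
Since $z_\gamma\otimes\bar z_\gamma+\bar z_\gamma\otimes z_\gamma=2(\operatorname{Re}z_\gamma)^{\otimes2}+2(\operatorname{Im}z_\gamma)^{\otimes2}$, we have
\begin{align}
\label{eq:sumS}
\sum_{S\subset[r]}\beta_\varnothing(z^S)=2^r\sum_v\lambda^{\otimes d}[v_1,\dots,v_r;v_1,\dots,v_r]\ge0,
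\end{align}
where $v$ runs over the $2^r$ choices of $v_\gamma$ as $\operatorname{Re}z_\gamma$ or $\operatorname{Im}z_\gamma$.
Each $\beta_S$ is multiplicative under $(z,z')\mapsto(z_\gamma\otimes z'_\gamma)_\gamma$.
By Lemma~\ref{lem:select}, some $\beta_S$ is non-negative for all $d$ and $z$.
Replacing $z$ by $z^S$ gives Eq.~\eqref{eq:block} for $\lambda$.

Finally, Eq.~\eqref{eq:block} says that $\lambda[z;\bar z]$ is real, so it equals $\lambda[\bar z;z]$.
The matrices $z_\gamma\otimes\bar z_\gamma$ span all complex matrices, and hence $\lambda(x;t)=\lambda(t;x)$. \qed

\section{Proof of Theorem~\ref{thm:kernel}}
If a reordering $\lambda$ has the feature map $\Phi$, then $\lambda^{\otimes d}$ has the feature map $\Phi^{\otimes d}$, and $\Sym\lambda^{\otimes d}=\Sym\kappa^{\otimes d}$.

For the converse, being a kernel can be checked on finite subsets, so we may again assume that $X$ is finite and $\kappa\ne0$.
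By Lemmas~\ref{lem:sos} and~\ref{lem:pair}, some reordering $\lambda$ satisfies Eq.~\eqref{eq:paired} for the sums of squares.
By Appendix~\ref{app:sd}, this $\lambda$ satisfies Eq.~\eqref{eq:block}, and every $\lambda^S$ is a real symmetric matrix indexed by $X^r$.
We show that one of these matrices is semi-definite.

The form in Eq.~\eqref{eq:paired} is homogeneous of degree two in each $v_\gamma$.
The parts of highest and lowest degree in $v_\gamma$ cannot cancel in a sum of squares, so every squared polynomial is linear in each $v_\gamma$.
Thus there is a semi-definite matrix $P_d$, indexed by $(X^d)^r=(X^r)^d$, with $P_d[v;v]=\lambda^{\otimes d}[v;v]$ for all real $v=(v_1,\dots,v_r)$.
The identity in Eq.~\eqref{eq:sumS} holds for $P_d$ as well, so for all complex $z$,
\begin{align}
\label{eq:match}
\sum_SP_d[z^S;\overline{z^S}]=\sum_S(\lambda^S)^{\otimes d}[z;\bar z].
\end{align}

\medskip\noindent\textit{Two probability distributions.}
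Let $\mathcal Z=\{\delta_x+\zeta\delta_{x'}:x,x'\in X,\ \zeta^4=1\}\subset\C^X$, where $\delta_x$ is the indicator of $x$, and let $\Omega=\mathcal Z^r$.
Each map $\omega\mapsto\omega^S$ is a bijection of $\Omega$.
Let $z_\omega\in\C^{X^r}$ be the tensor product of the $r$ components of $\omega$.
The matrices $z_\omega\otimes\bar z_\omega$ span the Hermitian matrices over $\R$.
Define
\[
\phi_S(\omega):=\lambda^S[\omega;\bar\omega]=\phi_\varnothing(\omega^S).
\]
These functions are non-negative by Eq.~\eqref{eq:block}, they are not identically zero, and they have the same sum.
After multiplying $\kappa$ by a positive constant, they are probability distributions on $\Omega$.

On $\Omega^d$, define $\mu(\omega_1,\dots,\omega_d):=u^\top P_d\bar u\ge0$, where $u=z_{\omega_1}\otimes\dots\otimes z_{\omega_d}$.
The vector $u$ is also a product over the $r$ arguments, so Eq.~\eqref{eq:match} gives
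\[
\sum_S\mu(\omega_1^S,\dots,\omega_d^S)=\sum_S\phi_S(\omega_1)\cdots\phi_S(\omega_d).
\]
Summing over $\Omega^d$ shows that $\mu$ is a probability distribution.
Keeping only the term $S=\varnothing$ on the left gives
\begin{align}
\label{eq:dom}
\mu\le\sum_S\phi_S^{\otimes d}.
\end{align}

\medskip\noindent\textit{A statistic that separates them.}
Suppose that for every $S$ there is a real vector $y_S$ with $y_S^\top\lambda^Sy_S=-1$.
Write $y_S\otimes y_S=\sum_\omega h_S(\omega)\,z_\omega\otimes\bar z_\omega$ with $h_S$ real, and let $K=\max_{S,\omega}|h_S(\omega)|$.
The constant $K$ does not depend on $d$.
Put $Z_S=\sum_{l=1}^dh_S(\omega_l)$.

Under $\phi_S^{\otimes d}$, the summands are independent with mean $y_S^\top\lambda^Sy_S=-1$.
By Chebyshev's inequality, $\phi_S^{\otimes d}(Z_S>-d/2)\le4K^2/d$.

Under $\mu$, fix all coordinates except $\omega_l$.
Then
\[
\sum_{\omega_l}h_S(\omega_l)\,\mu(\omega_1,\dots,\omega_d)=u'^\top P_d\overline{u'}\ge0,
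\]
where $u'$ is $u$ with its $l$-th factor replaced by $y_S$.
Summing over the later coordinates gives $\Ex_\mu[h_S(\omega_l)\mid\omega_1,\dots,\omega_{l-1}]\ge0$.
Subtracting these conditional means, we see that $Z_S$ is at least the final value of a martingale with mean zero and variance at most $dK^2$.
Hence $\mu(Z_S\le-d/2)\le4K^2/d$.

Applying Eq.~\eqref{eq:dom} to the event that $Z_S>-d/2$ for all $S$, we obtain
\[
1-2^{r+2}K^2/d\le2^{r+2}K^2/d.
\]
This is false for large $d$.
So some $\lambda^S$ is semi-definite, i.e., it is a kernel on multiplets. \qed

\section{Proofs of Corollary~\ref{cor:gauss} and Propositions~\ref{prop:np} and~\ref{prop:frac}}
\subsection{Proof of Corollary~\ref{cor:gauss}}
The similarity $G_w$ on $\R^d$ is the $d$-th power of $G_w$ on $\R$, so Thm.~\ref{thm:kernel} applies.
It is symmetric under the exchange of the halves exactly when $w$ has the form Eq.~\eqref{eq:AB}, and then $A$ and $B$ are symmetric.
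Let $D$ be the diagonal matrix of the row sums of $A+B$, and put $\tilde A=A-D$.
Writing $\langle x,Bt\rangle=\sum_{\gamma,\nu}B_{\gamma\nu}\,x_\gamma\cdot t_\nu$, we have
\begin{align}
\label{eq:gaussform}
G_w(x;t)=\exp\bigl(\tfrac12\langle x,\tilde Ax\rangle+\tfrac12\langle t,\tilde At\rangle+\langle x,Bt\rangle\bigr).
\end{align}
This is a kernel if and only if $\exp\langle x,Bt\rangle$ is.
If $B$ is semi-definite, the exponential series and the Schur product theorem show that it is a kernel.
Conversely, the $2\times2$ minor at $x$ and $-x$ gives $\langle x,Bx\rangle\ge0$.

A semi-definite matrix with entries in $\{0,1\}$ is the gram matrix of vectors that are zero or of unit length, any two of which are equal or orthogonal.
The classes of equal unit vectors are the sets $U_j$.
Conversely, any disjoint sets $U_j$ give such a gram matrix. \qed

\subsection{Proof of Proposition~\ref{prop:np}}
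The reordering is a certificate that can be checked in polynomial time.
For hardness we use the following result of~\cite{achlioptas}.
It is NP-complete to decide whether the vertices of a graph can be split into two sets, neither of which contains an induced path on three vertices.
Equivalently, each set must induce a disjoint union of cliques.

Let the graph have vertex set $[r]$ and adjacency matrix $H$.
Let $n_\gamma$ be the number obtained by reading the binary digits of $\gamma$ in base three, and put $W_{\gamma\nu}=2^{n_\gamma+n_\nu}(I+H)_{\gamma\nu}$.
These entries have polynomially many bits.
If the rows $\gamma$ and $\gamma'$ of $W$ have equal sums, then uniqueness of binary expansions gives $2n_\gamma=n_{\gamma'}+n_\nu$ for some $\nu$.
There are no carries in base three, so $\gamma=\gamma'$.

In Eq.~\eqref{eq:AB}, corresponding arguments of the two halves have equal weighted degree.
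Hence a reordering of $b(W)$ of that form must pair each $x_\gamma$ with $t_\gamma$.
If $S$ is the set of $\gamma$ for which $x_\gamma$ goes to the first half, then $B$ is the direct sum of the principal submatrices of $W$ on $S$ and on its complement.
Every $S$ can occur.
By the description of semi-definite $0/1$ matrices above, $B$ is semi-definite exactly when both sets induce disjoint unions of cliques. \qed

\subsection{Proof of Proposition~\ref{prop:frac}}
By Thm.~\ref{thm:sd}, we may reorder so that Eq.~\eqref{eq:AB} holds and $G_w$ satisfies Eq.~\eqref{eq:block}.
The function in Eq.~\eqref{eq:gaussform} is entire when the dot product is extended bilinearly.
Derivatives at the origin are limits of finite differences at real points, and evaluations at complex points are limits of Taylor polynomials.
Therefore Eq.~\eqref{eq:block} remains true for combinations of point masses in $\C^d$, where the conjugate of $\delta_x$ is $\delta_{\bar x}$.

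Take $\xi_1,\dots,\xi_r\in\R^r$ and $z_\gamma=\delta_{i\xi_\gamma}+e^{i\theta_\gamma}\delta_{-i\xi_\gamma}$.
Then $G_w[z;\bar z]$ is a non-negative trigonometric polynomial in $\theta$, so each of its coefficients is at most its constant term in modulus.
For the coefficient of $e^{-i(\theta_1+\dots+\theta_r)}$, this says
\[
G_w(i\xi;i\xi)\le\sum_{s\in\{\pm1\}^r}G_w(is\xi;-is\xi),
\]
where $(s\xi)_\gamma=s_\gamma\xi_\gamma$.
The left side is $\exp(-\langle\xi,(\tilde A+B)\xi\rangle)$, and the term of $s$ is $\exp\langle s\xi,(B-\tilde A)s\xi\rangle$.
Dividing by the left side, with $S=\{\gamma:s_\gamma=-1\}$, gives
\[
1\le\sum_S\exp\bigl(2\langle\xi,B^S\xi\rangle\bigr).
\]
Scaling $\xi$ to infinity shows that $\max_S\tr(B^S\Xi)\ge0$ for every semi-definite $\Xi$.
By the separation theorem, some convex combination $\bar B$ of the $B^S$ is semi-definite.

All $B^S$ have non-negative entries and the same diagonal.
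The case $r=1$ is immediate.
For $r=2$, a $B^S$ with the smallest off-diagonal entry has determinant at least $\det\bar B$, so it is semi-definite.

Suppose that there is no $4$-cycle.
Take an $S$ with a positive coefficient in $\bar B$, and let $\gamma\ne\nu$.
If $B_{\gamma\gamma}B_{\nu\nu}>0$, then $A_{\gamma\nu}=B_{\gamma\nu}=0$, since a positive value of either would close a $4$-cycle.
If $B_{\gamma\gamma}B_{\nu\nu}=0$, then $\bar B_{\gamma\nu}=0$.
In both cases $B^S_{\gamma\nu}=0$, so $B^S$ is diagonal and semi-definite.
Cor.~\ref{cor:gauss} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dim}}
\subsection{Constructing the Hidden Kernel}
We need the inequality of arithmetic and geometric means as a sum of squares.
\begin{lemma}
\label{lem:amgm}
Let $F_1,\dots,F_m$ be linear forms in real variables with complex coefficients, and let $c\in\C$ satisfy $|c|\le1$.
Then
\[
\frac1m\sum_{a=1}^m|F_a|^m+\operatorname{Re}\bigl(c\,F_1\cdots F_r\,\overline{F_{r+1}\cdots F_m}\bigr)
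\]
is a sum of squares of real forms.
\end{lemma}
\begin{proof}
With $f=F_1\cdots F_r$ and $g=F_{r+1}\cdots F_m$, we have
\[
\tfrac12|f|^2+\tfrac12|g|^2+\operatorname{Re}(cf\bar g)=\tfrac12|cf+g|^2+\tfrac12(1-|c|^2)|f|^2.
\]
It remains to show that $\frac1r\sum_\gamma y_\gamma^r-y_1\cdots y_r$ is a sum of squares whenever each $y_\gamma$ is.
This follows from the identity of Hurwitz~\cite{hurwitz}, which we recall.
Let $M_j$ be the average of $y_1^{r-j}y_2\cdots y_{j+1}$ over all permutations of the variables.
The expression in question is $M_0-M_{r-1}$.
For $0\le j\le r-2$, the difference $M_j-M_{j+1}$ is the average of
\[
\tfrac12(y_1-y_2)(y_1^{r-j-1}-y_2^{r-j-1})\,y_3\cdots y_{j+2}.
\]
This is $(y_1-y_2)^2$ times a polynomial with non-negative coefficients.
\end{proof}

We now prove i).
Fix data $x_1,\dots,x_n\in\R^d$, and for $v\in\R^n$ put $\tilde v_j=v_je^{-r\|x_j\|^2/2}$.
For $\tau\in\C$, define
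\[
p_\tau(v):=\sum_{j_1,\dots,j_m}\tilde v_{j_1}\cdots\tilde v_{j_m}\exp\Bigl(\sum_{\gamma,\nu}(J+\tau E)_{\gamma\nu}\,x_{j_\gamma}\cdot x_{j_{r+\nu}}\Bigr).
\]
All row and column sums of $J+E$ equal $r$, so $p_1$ is the form of $G_{b(J+E)}$.
By Lemma~\ref{lem:sos}, we must show that $p_1$ is a sum of squares.

Normalize Lebesgue measure on $\C^d$ so that $e^{-|z|^2}dz$ is a probability measure.
A random vector $\zeta$ with this law satisfies $\Ex\,e^{\zeta\cdot a+\bar\zeta\cdot b}=e^{a\cdot b}$ for $a,b\in\C^d$, with the bilinear dot product.
Put
\[
f(z)=\sum_j\tilde v_je^{z\cdot x_j},\qquad F(z)=f(z)e^{-|z|^2/m}.
\]
For each $z$, $F(z)$ is a linear form in $v$.
Expanding $f^r\bar f^r$ gives $p_0=\int|F(z)|^mdz$.
Since the cone of sums of squares is closed, $p_0$ is a sum of squares.

Let $E=\sum_ls_l\alpha_l\beta_l^\top$ be a singular value decomposition with all $s_l>0$.
The vectors $\alpha_l$ and $\beta_l$ are orthogonal to the all-ones vector $\mathbf 1$.
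Let $\tau=3e^{i\theta}$.
Take independent copies $\zeta_l$ of $\zeta$, and set
\[
\eta_\gamma=e^{i\theta}\sum_l\sqrt{3s_l}\,\alpha_{l\gamma}\zeta_l,\qquad
\eta_{r+\nu}=\sum_l\sqrt{3s_l}\,\beta_{l\nu}\zeta_l.
\]
Expanding each $f$ and integrating over $z$ and the $\zeta_l$ gives
\[
p_\tau=\Ex\int\prod_{\gamma}f(z+\eta_\gamma)\prod_\nu\overline{f(z+\eta_{r+\nu})}\;e^{-|z|^2}dz.
\]
We have $\sum_a\eta_a=0$ and $\sum_a|\eta_a|^2=6\sum_ls_l|\zeta_l|^2$.
Hence $\frac1m\sum_a|z+\eta_a|^2=|z|^2+\log U$, where $U:=\exp(\frac3r\sum_ls_l|\zeta_l|^2)$, and
\[
p_\tau=\Ex\Bigl[U\int\prod_{\gamma}F(z+\eta_\gamma)\prod_\nu\overline{F(z+\eta_{r+\nu})}\;dz\Bigr].
\]
The hypothesis on $E$ gives
\[
\Ex U=\prod_l(1-3s_l/r)^{-d}\le\bigl(1-3d\|E\|_*/r\bigr)^{-1}\le2.
\]
The coefficients of $F$ lie in $L^m(\C^d)$, so by H\"older's inequality all these integrals converge absolutely, coefficient by coefficient.

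Apply Lemma~\ref{lem:amgm} with $F_a=F(z+\eta_a)$ and $c=2/(\tau-1)$, multiply by $U$, and integrate.
By the translation invariance of $dz$, the form
\[
(\Ex U)\,p_0+2\operatorname{Re}\frac{p_\tau}{\tau-1}
\]
is a sum of squares for every $\tau$ with $|\tau|=3$.
The function $p_\tau$ is entire in $\tau$, and $1/(\tau-1)=\sum_{k\ge1}\tau^{-k}$ on this circle.
So the mean of $p_\tau/(\tau-1)$ over the circle is $p_1-p_0$.
It follows that $2p_1-(2-\Ex U)p_0$ is a sum of squares, and therefore so is $p_1$. \qed

\subsection{Failure of Semi-definiteness}
The lower bound in ii) follows from i).
For the upper bound, we use random data in about $1/\varepsilon$ dimensions to simulate a fixed similarity that has no symmetry.

\medskip\noindent\textit{Weights of matchings.}
Let $w=b(J+\varepsilon E)$, where $\varepsilon\le1$ is small enough that $w$ is non-negative, and let $n=\lceil1/\varepsilon\rceil$.
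For a perfect matching $M$ of $[m]$, merge the two vertices of each pair of $M$ in the graph $w$.
Let $L_M$ be the Laplacian of the resulting weighted graph on $r$ vertices.
Give each pair an independent point with law $\mathcal N(0,\rho I_n)$, and put that point in both arguments of the pair.
The expected value of $G_w$ is then
\[
\omega(M)=\det(I+\rho L_M)^{-n/2}.
\]
We also have $\tr L_M=2\bigl(r^2-\sum_{\{a,b\}\in M}w_{ab}\bigr)$.

For $\sigma\in\mathfrak S_r$, let $M_\sigma=\{\{\gamma,r+\sigma(\gamma)\}:\gamma\in[r]\}$.
Then $L_{M_\sigma}=2(rI-J)+\varepsilon L'_\sigma$, where $L'_\sigma$ is symmetric, $L'_\sigma\mathbf 1=0$, and $\tr L'_\sigma=-2e_\sigma$.
At $\varepsilon=0$, every matching that is not of the form $M_\sigma$ has a strictly larger trace.
We fix $\rho>0$ so small that, at $\varepsilon=0$, these other matchings satisfy $\det(I+\rho L_M)>(1+2r\rho)^{r-1}$.

Put $c=\rho/(1+2r\rho)$ and $\Gamma_n=(1+2r\rho)^{(r-1)n/2}$.
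As $\varepsilon\to0$,
\begin{align}
\label{eq:limit}
\Gamma_n\,\omega(M_\sigma)=\det(I+c\varepsilon L'_\sigma)^{-n/2}\longrightarrow\exp(c\,e_\sigma),
\end{align}
while $\Gamma_n\,\omega(M)\to0$ for all other $M$.

\medskip\noindent\textit{A similarity without symmetry.}
On the set $[r]$, let $\Delta_M(i_1,\dots,i_m)$ be $1$ if $i_a=i_b$ for all $\{a,b\}\in M$, and $0$ otherwise.
Define
\[
\lambda:=\sum_{\sigma\in\mathfrak S_r}\exp(c\,e_\sigma)\,\Delta_{M_\sigma}.
\]
At a tuple whose level sets are the pairs of $M$, the value of $\lambda$ is $\exp(c\,e_\sigma)$ if $M=M_\sigma$, and zero for the other matchings.
The $e_\sigma$ are distinct, so a permutation of the arguments that preserves $\lambda$ preserves each $M_\sigma$.
Since $r\ge3$, the pair $\{\gamma,r+\nu\}$ is the only pair common to all the $M_\sigma$ containing it.
The permutation thus preserves each such pair, and so it is the identity.

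By the last statement of Thm.~\ref{thm:sd}, there are $k\ge1$ and a real vector $v$ on $[r]^k$ with $p_{\lambda^{\otimes k}}(v)<0$.
Neither $k$ nor $v$ depends on $\varepsilon$.

\medskip\noindent\textit{Random data.}
For $i\in[r]$, define the random finitely supported function
\[
g_i=N^{-1/2}\sum_{l=1}^N\xi_{il}\,\delta_{Y_{il}}
\]
on $\R^n$.
Here the $\xi_{il}$ are uniform signs, the $Y_{il}$ have law $\mathcal N(0,\rho I_n)$, and all are independent.
Put $\lambda'(i_1,\dots,i_m):=\Gamma_n\,\Ex\,G_w[g_{i_1},\dots,g_{i_m}]$.

In the expansion of this expectation, a term survives only if each index $(i,l)$ occurs an even number of times.
The terms in which an index occurs at least four times number $O(N^{r-1})$, and $0\le G_w\le1$.
Each matching $M$ with $\Delta_M(i_1,\dots,i_m)=1$ accounts for $N^r+O(N^{r-1})$ of the remaining terms.
Therefore
\[
\lambda'\longrightarrow\sum_M\Gamma_n\,\omega(M)\,\Delta_M\qquad(N\to\infty).
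\]
By Eq.~\eqref{eq:limit}, for every sufficiently small $\varepsilon$ we can choose $N$ so that $p_{\lambda'^{\otimes k}}(v)<0$.

Finally, take $k$ independent copies $(g_i^{(1)})_i,\dots,(g_i^{(k)})_i$ of the family $(g_i)_i$.
On $\R^{nk}$, define
\[
u=\sum_{i_1,\dots,i_k}v(i_1,\dots,i_k)\;g^{(1)}_{i_1}\otimes\dots\otimes g^{(k)}_{i_k}.
\]
Since $G_w$ factors over the coordinates, independence gives
\[
\Gamma_n^k\;\Ex\,p_{G_w}(u)=p_{\lambda'^{\otimes k}}(v)<0.
\]
So some realization of $u$ shows that $G_w$ is not semi-definite on $\R^{nk}$.
Thus $d_{\rm sd}(w)<nk\le2k/\varepsilon$, and we may take $C_E=2k$. \qed

\end{document}
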